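# Risk-averse Heteroscedastic Bayesian Optimization via Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse black-box optimization requires learning an objective together with its input-dependent noise variance. Makarova, Usmanova, Bogunovic and Krause proposed the RAHBO algorithm for this task and bounded its regret using a self-normalized inequality in Hilbert space. We give a short, self-contained proof of their bound from *Bessel's inequality* and one *scalar* Gaussian identity. The number of repetitions $k\ge2$ that multiplies their bound improves to $2$. The statement needs a correction: each observation must keep the noise level assigned when it was collected. If old levels are recomputed in every round, as the original formula prescribes, we show that the bound is false.

## 1 Introduction

When tuning a scientific instrument or a learning system, one wants a setting that performs well on average and fluctuates little. Evaluations are expensive, and neither the average nor the size of the fluctuations is known in advance.

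Makarova et al. [12] approach this problem through Bayesian optimization. Their algorithm, RAHBO, fits one Gaussian process (GP) model to the mean and another to the noise variance, and acts optimistically with respect to both. Their main result, Theorem 1, bounds its cumulative regret. The probabilistic work in that proof is done by an imported confidence bound.

In this paper, we prove the regret bound from first principles, including the confidence bound. A single orthogonalization gives all the facts we need about GP regression, and a single stopping time handles both models.

**Related work.** The confidence bound in [12] comes from Kirschner and Krause [9], who reduce it to an inequality of Abbasi-Yadkori [1] proved with Gaussian measures on Hilbert spaces. A recent extension of RAHBO [3] starts from the same bound. Whitehouse et al. [15] simplify [1] by truncating to finite dimension and passing to the limit.

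The closest work, and the simplest earlier route we know, is that of Flynn and Reeb [6] for homoscedastic noise. They apply a tail bound for adaptively chosen martingale mixtures, evaluate a $t$-dimensional Gaussian integral, rearrange the result into an ellipsoid using the covariance operator, and maximize over the ellipsoid. Our supermartingale and confidence radius are heteroscedastic versions of theirs. Likelihood-ratio confidence sets are also developed in [4, 5, 10, 13].

Our deterministic inequality is a form of the Golomb–Weinberger bound [7], whose noisy version appears in [11, Lemma 1]. Orthogonalizing observations in time order is the innovations method [8], and the resulting sum of prediction errors is the one in the identity of Zhdanov and Kalnishkan [16]. The passage from confidence bounds to regret follows Srinivas et al. [14] and [12]. Fixing weights at collection time is customary in weighted regression [9, 17].

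**Contributions.** We prove the regret bound of [12] with an argument that uses no mixture over functions, multivariate integral, covariance operator, truncation or entropy calculation. It also resolves a point that [12] treats by conditioning, namely that the mean model takes its noise levels from the variance model. Finally, we show that the theorem cannot hold when those levels are revised retroactively. The proof of the bound occupies Appendices A.1–A.3 and does not depend on the counterexample.

## 2 Problem setting

Let $\mathcal X\subset\mathbb R^d$ be compact and let $f:\mathcal X\to\mathbb R$ be unknown. In round $t$, the learner picks $x_t$ and receives $k\ge2$ evaluations
$$y_{t,i}=f(x_t)+\xi_{t,i},\qquad i=1,\dots,k.$$
We write $\mathcal F_{t-1}$ for everything known before these evaluations, including $x_t$. Given $\mathcal F_{t-1}$, the $\xi_{t,i}$ are independent copies of a centered variable $\xi(x_t)$.

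**Definition 1.** A centered random variable $\xi$ has *variance-proxy* $v$ if $\mathbb E e^{\theta\xi}\le e^{\theta^2v/2}$ for all $\theta\in\mathbb R$.

**Optimization objective.** Let $\rho^2(x)$ be a variance-proxy of $\xi(x)$. For a known $\alpha\ge0$, the goal is to maximize
$$\mathrm{MV}(x)=f(x)-\alpha\rho^2(x).$$

**Performance metrics.** Let $x^*$ maximize $\mathrm{MV}$. As in [12, Eq. (3)], the cumulative regret is
$$R_T=\sum_{t=1}^T\big[\mathrm{MV}(x^*)-\mathrm{MV}(x_t)\big].$$
We also consider the suboptimality of a single reported point. Throughout, maximizers are assumed to exist and to be chosen measurably.

**Regularity assumptions.** The function $f$ lies in the reproducing kernel Hilbert space $\mathcal H_\kappa$ of a kernel with $\kappa(x,x)\le1$, and $\|f\|_\kappa\le\mathcal B_f$. Moreover, $0<\rho(x)\le\bar\varrho$ for a known $\bar\varrho$.

## 3 Algorithms

Section 3.1 contains the deterministic part of the argument and Section 3.2 the probabilistic part. Section 3.3 combines them for RAHBO. The regularization parameter is $\lambda=1$, as in [12, Theorem 1].

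### 3.1 GP regression with heteroscedastic noise

A *model* consists of a kernel $\kappa$, inputs $x_s$, responses $y_s$ and noise levels $v_s>0$. Put $K_t=(\kappa(x_i,x_j))_{i,j\le t}$, $\kappa_t(x)=(\kappa(x_s,x))_{s\le t}$ and $\Sigma_t=\mathrm{diag}(v_1,\dots,v_t)$. The posterior mean, posterior variance and information gain are
$$
\begin{aligned}
\mu_t(x)&=\kappa_t(x)^\top(K_t+\Sigma_t)^{-1}y_{1:t},\\
\sigma_t^2(x)&=\kappa(x,x)-\kappa_t(x)^\top(K_t+\Sigma_t)^{-1}\kappa_t(x),\\
I_t&=\tfrac12\ln\big(\det(K_t+\Sigma_t)/\det\Sigma_t\big),
\end{aligned}\tag{1}
$$
with $\mu_0=0$, $\sigma_0^2(x)=\kappa(x,x)$ and $I_0=0$.

Let $\varphi_v$ be the density of $\mathcal N(0,v)$. We compare the model's predictions with those of a function $h\in\mathcal H_\kappa$ through
$$M_t=\prod_{s=1}^t\frac{\varphi_{p_s}\big(y_s-\mu_{s-1}(x_s)\big)}{\varphi_{v_s}\big(y_s-h(x_s)\big)},\qquad p_s:=v_s+\sigma_{s-1}^2(x_s).\tag{2}$$

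**Lemma 1.** *For every model, $h\in\mathcal H_\kappa$, $t\ge0$ and $x\in\mathcal X$:*

*(i) $\sigma_t^2(x)$ is at most $\kappa(x,x)$ and is non-decreasing in each $v_s$;*

*(ii) $2I_t=\sum_{s\le t}\ln\big(1+\sigma_{s-1}^2(x_s)/v_s\big)$;*

*(iii) $\big(h(x)-\mu_t(x)\big)^2\le\sigma_t^2(x)\big(\|h\|_\kappa^2+2I_t+2\ln M_t\big)$.*

The lemma holds for arbitrary data. By (iii), a confidence bound at all points follows from an upper bound on the single number $M_t$.

### 3.2 Warm up: Known variance-proxy

Each factor in (2) has mean at most one when its noise level is a valid variance-proxy.

**Lemma 2.** *If $\epsilon$ has variance-proxy $v>0$, then $\mathbb E\big[\varphi_p(\epsilon-m)/\varphi_v(\epsilon)\big]\le1$ for all $m\in\mathbb R$ and $p\ge v$.*

With known variance-proxies, $M_t$ is therefore a non-negative supermartingale, and so it is unlikely ever to be large. With estimated ones, the same holds until the estimates first fail.

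### 3.3 RAHBO for unknown variance-proxy

Let $\hat m_t=\frac1k\sum_i y_{t,i}$ and $\hat s_t^2=\frac1{k-1}\sum_i(y_{t,i}-\hat m_t)^2$. We adopt the two assumptions of [12], and make explicit the normalization of $\kappa^{var}$ used in their proof.

**Assumption 1.** For all $x$, $\mathrm{Var}[\xi(x)]=\rho^2(x)$. Further, $\rho^2\in\mathcal H_{\kappa^{var}}$ and $\|\rho^2\|_{\kappa^{var}}\le\mathcal B_{var}$, where $\kappa^{var}(x,x)\le1$.

**Assumption 2.** Given $\mathcal F_{t-1}$, the error $\hat s_t^2-\rho^2(x_t)$ has a known variance-proxy $\rho_\eta^2(x_t)>0$. We set $\mathcal R^2=\max_x\rho_\eta^2(x)$.

**RAHBO algorithm.** The *variance model* has kernel $\kappa^{var}$, and its quantities carry the superscript $var$. The *mean model* has kernel $\kappa$, and its quantities carry none. Let $\mathrm{ucb}^f_t,\mathrm{lcb}^f_t=\mu_{t-1}\pm\beta_t\sigma_{t-1}$ and $\mathrm{ucb}^{var}_t,\mathrm{lcb}^{var}_t=\mu^{var}_{t-1}\pm\beta^{var}_t\sigma^{var}_{t-1}$.

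> **Algorithm 1 (RAHBO).** For $t=1,2,\dots$
> 1. Choose $x_t$ maximizing $\mathrm{ucb}^{\mathrm{MV}}_t:=\mathrm{ucb}^f_t-\alpha\,\mathrm{lcb}^{var}_t$, and evaluate it $k$ times.
> 2. Add $(x_t,\hat s_t^2)$ to the variance model with noise level $\rho_\eta^2(x_t)$.
> 3. Add $(x_t,\hat m_t)$ to the mean model with noise level $v_t=\frac1k\min\{\mathrm{ucb}^{var}_t(x_t),\bar\varrho^2\}$.

If this $v_t$ is not positive, use $\bar\varrho^2/k$ instead. That never happens while the confidence bounds hold.

Let $\Gamma_T$ be the supremum of $I_T^{var}$ over all input sequences of length $T$. Let $\hat\gamma_T$ be the corresponding supremum of $I_T$ when every noise level is $\bar\varrho^2/k$. Define
$$U_T:=\beta_T\sqrt{\frac{2T\hat\gamma_T}{\ln(1+k/\bar\varrho^2)}}+\alpha\beta_T^{var}\sqrt{\frac{2T\Gamma_T}{\ln(1+\mathcal R^{-2})}}.$$
The bound stated in [12, Theorem 1] is $R_T\le kU_T$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. Run Algorithm 1 with positive, non-decreasing, $\mathcal F_{t-1}$-measurable parameters satisfying*
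$$\beta_t^2\ge\|f\|_\kappa^2+2I_{t-1}+2\ln\tfrac2\delta,\qquad(\beta_t^{var})^2\ge\|\rho^2\|_{\kappa^{var}}^2+2I^{var}_{t-1}+2\ln\tfrac2\delta.\tag{3}$$
*Then*
$$\Pr\big\{R_T\le2U_T\le kU_T\ \text{ for all }T\ge1\big\}\ge1-\delta.$$

The parameters prescribed in [12], computed from each model's own noise matrix at a confidence level $\delta'$, are
$$\beta_t=\sqrt{2I_t+2\ln(1/\delta')}+\mathcal B_f,\qquad\beta_t^{var}=\sqrt{2I_t^{var}+2\ln(1/\delta')}+\mathcal B_{var}.\tag{4}$$
Here the $\mathcal B$'s may be the exact norms, and the information gains may be indexed by $t-1$. These parameters satisfy (3) with $\delta'=\delta/2$. Equivalently, $\delta'=\delta$ gives probability $1-2\delta$, which is what the proof in [12] concludes. When both $\mathcal B$'s are at least $\ln2/\sqrt{2\ln(1/\delta)}$, expanding the square shows that $\delta'=\delta$ already gives $1-\delta$.

The appendix of [12] counts each round's regret $k$ times and omits a factor $2$ in its last step. For that count, Theorem 1 gives $2kU_T$, and the factor is needed. For example, with $\mathcal X=\{\pm1\}$, $\kappa(x,x')=xx'$, $f(x)=Bx$ and $\alpha=0$, the first round can lose $2B$, while $U_1=B+O(1)$.

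**Corollary 1.1.** *Let $\mathrm{lcb}_t^{\mathrm{MV}}:=\mathrm{lcb}_t^f-\alpha\,\mathrm{ucb}_t^{var}$, and report $\hat x_T=x_{t^*}$, where $t^*\le T$ maximizes $\mathrm{lcb}_t^{\mathrm{MV}}(x_t)$. Under the hypotheses of Theorem 1, with probability at least $1-\delta$, we have $\mathrm{MV}(x^*)-\mathrm{MV}(\hat x_T)\le2U_T/T$ for all $T\ge1$.*

**Failure of recomputed noise levels.** Algorithm 1 gives each new observation the same noise level as [12] does, and then keeps it. The formula in [12, Section 3.3] also revises the old levels, fitting the mean model after round $t$ with
$$\hat\Sigma_t=\tfrac1k\,\mathrm{diag}\big(\min\{\mathrm{ucb}_t^{var}(x_s),\bar\varrho^2\}\big)_{s\le t}.\tag{5}$$
The weight of an observation can then depend on its own noise, a situation that the confidence bound of [9] does not cover. Steps 2 and 3 of our proof still give $R_T\le2U_T$ for this version on any run where its confidence bounds hold. Such runs can, however, be rare.

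**Proposition 1.** *Fix $\delta'\in(0,1)$. There are a constant $c>0$ and instances indexed by $N$, satisfying all the assumptions above with $k=2$, with the following property. If RAHBO uses (4) and (5), with any rule for breaking ties, then at $T=N^2$,*
$$kU_T=O(T^{3/4}\ln T)\qquad\text{and}\qquad\Pr\{R_T\ge cT\}\to1\quad(N\to\infty).$$

Thus [12, Theorem 1] is false when (5) is taken literally, and some correction is unavoidable.

## 4 Conclusion

The regret bound for RAHBO follows from Bessel's inequality, a scalar Gaussian convolution and the usual optimism argument. It holds with the constant $2$ in place of $k$, provided each noise level is fixed before the corresponding evaluations are seen. Recomputing the levels afterwards can bias the mean model enough to violate the bound.

## A Appendix

### A.1 Proof of Lemma 1

We write the posterior as a projection (Step 1) and then orthogonalize (Step 2).

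***Step 1:*** *On the posterior as a projection.* Let $\epsilon_s=y_s-h(x_s)$, and let $e_1,\dots,e_t$ be the standard basis of $\mathbb R^t$. In $\mathcal H_\kappa\oplus\mathbb R^t$, put
$$a_s=\big(\kappa(x_s,\cdot),\sqrt{v_s}\,e_s\big),\qquad b_x=\big(\kappa(x,\cdot),0\big),\qquad u=\Big(h,\sum_{s\le t}\frac{\epsilon_s}{\sqrt{v_s}}e_s\Big).$$
Then $\langle u,a_s\rangle=y_s$, $\langle u,b_x\rangle=h(x)$ and $\langle a_s,b_x\rangle=\kappa(x_s,x)$. The Gram matrix of $a_1,\dots,a_s$ is $K_s+\Sigma_s$.

Let $P_s$ be the orthogonal projection onto their span. The coefficient vector of $P_sb_x$ is $(K_s+\Sigma_s)^{-1}\kappa_s(x)$, so (1) reads
$$\mu_s(x)=\langle u,P_sb_x\rangle,\qquad\sigma_s(x)=\|b_x-P_sb_x\|.$$
In particular,
$$\sigma_t^2(x)=\min_{c\in\mathbb R^t}\Big\{\big\|\kappa(x,\cdot)-\textstyle\sum_sc_s\kappa(x_s,\cdot)\big\|_\kappa^2+\sum_sv_sc_s^2\Big\},$$
which proves (i).

***Step 2:*** *On orthogonalizing the observations.* Apply Gram–Schmidt to $a_1,\dots,a_t,b_x$. Since $(0,e_s)$ is orthogonal to $a_1,\dots,a_{s-1}$ and to $b_{x_s}$, the $s$-th vector produced is the orthogonal sum
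$$a_s-P_{s-1}a_s=(b_{x_s}-P_{s-1}b_{x_s})+(0,\sqrt{v_s}\,e_s).$$
Its squared norm is $p_s$, and its inner product with $u$ is $y_s-\mu_{s-1}(x_s)$. The Gram determinant $\det(K_t+\Sigma_t)$ is therefore $\prod_sp_s$, which proves (ii).

The last vector, $b_x-P_tb_x$, has norm $\sigma_t(x)$ and inner product $h(x)-\mu_t(x)$ with $u$. If it is zero, both sides of (iii) vanish. Otherwise, Bessel's inequality for $u$ gives
$$\frac{(h(x)-\mu_t(x))^2}{\sigma_t^2(x)}\le\|h\|_\kappa^2+\sum_{s\le t}\Big[\frac{\epsilon_s^2}{v_s}-\frac{(y_s-\mu_{s-1}(x_s))^2}{p_s}\Big].$$
By (2), the sum equals $2\ln M_t+\sum_s\ln(p_s/v_s)=2\ln M_t+2I_t$. This proves (iii). ∎

### A.2 Proof of Lemma 2

Let $Z\sim\mathcal N(m,p-v)$ be independent of $\epsilon$. Gaussian variances add under convolution, so $\varphi_p(\epsilon-m)=\mathbb E_Z\,\varphi_v(\epsilon-Z)$. By Tonelli's theorem and Definition 1 with $\theta=Z/v$,
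$$\mathbb E\,\frac{\varphi_p(\epsilon-m)}{\varphi_v(\epsilon)}=\mathbb E_Z\,\mathbb E_\epsilon\exp\Big(\frac{Z\epsilon}v-\frac{Z^2}{2v}\Big)\le1.\qquad∎$$

### A.3 Proof of Theorem 1

Step 1 establishes the confidence bounds, Step 2 sums their widths, and Step 3 compares the regret with those widths.

***Step 1:*** *On the confidence bounds.* Let $M_t$ be (2) for the mean model with $h=f$, and let $M_t^{var}$ be (2) for the variance model with $h=\rho^2$. Put
$$S_t=M_t+M_t^{var},\qquad\tau=\inf\{t\ge0:S_t\ge2/\delta\}.$$
The event $\{\tau\ge t\}$ belongs to $\mathcal F_{t-1}$. On it, both $M_{t-1}$ and $M_{t-1}^{var}$ are below $2/\delta$, so Lemma 1(iii) and (3) give
$$\mathrm{lcb}_t^f\le f\le\mathrm{ucb}_t^f\quad\text{and}\quad\mathrm{lcb}_t^{var}\le\rho^2\le\mathrm{ucb}_t^{var}\quad\text{on }\mathcal X.\tag{6}$$
In particular $v_t\ge\rho^2(x_t)/k$. Hence $v_t$ is a conditional variance-proxy for $\hat m_t-f(x_t)$, an average of $k$ independent errors. The noise level of the variance model is valid by Assumption 2.

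Apply Lemma 2 conditionally on $\mathcal F_{t-1}$ to each model, with $m=\mu_{t-1}(x_t)-h(x_t)$. This gives $\mathbb E[S_t\mid\mathcal F_{t-1}]\le S_{t-1}$ on $\{\tau\ge t\}$. Therefore
$$\tfrac2\delta\Pr\{\tau\le t\}\le\mathbb E\,S_{t\wedge\tau}\le S_0=2\qquad\text{for all }t.$$
With probability at least $1-\delta$, we thus have $\tau=\infty$, and (6) holds in every round.

***Step 2:*** *On the sum of the widths.* For $0\le z\le1$ and $0<v\le\bar v$, concavity gives $z\ln(1+1/\bar v)\le\ln(1+z/v)$. Take $z=\sigma_{t-1}^2(x_t)$ and use Cauchy–Schwarz and Lemma 1(ii). Any model with $\kappa(x,x)\le1$ and noise levels at most $\bar v$ then satisfies
$$\sum_{t\le T}\sigma_{t-1}(x_t)\le\sqrt{\frac{2TI_T}{\ln(1+1/\bar v)}}.$$
Apply this to the variance model with $\bar v=\mathcal R^2$. Apply it to the mean model after raising all its levels to $\bar v=\bar\varrho^2/k$, which can only increase the left side by Lemma 1(i). Since the parameters are non-decreasing,
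$$\sum_{t\le T}d_t\le U_T,\qquad\text{where }d_t:=\beta_t\sigma_{t-1}(x_t)+\alpha\beta_t^{var}\sigma_{t-1}^{var}(x_t).\tag{7}$$

***Step 3:*** *On the regret.* By (6) and the choice of $x_t$,
$$\mathrm{MV}(x^*)\le\mathrm{ucb}_t^{\mathrm{MV}}(x^*)\le\mathrm{ucb}_t^{\mathrm{MV}}(x_t)=\mathrm{lcb}_t^{\mathrm{MV}}(x_t)+2d_t\le\mathrm{MV}(x_t)+2d_t.\tag{8}$$
Summing over $t$ and using (7) gives $R_T\le2U_T$ for all $T$. ∎

### A.4 Proof of Corollary 1.1

When (6) holds in every round, each $t\le T$ satisfies
$$\mathrm{MV}(\hat x_T)\ge\mathrm{lcb}_{t^*}^{\mathrm{MV}}(x_{t^*})\ge\mathrm{lcb}_t^{\mathrm{MV}}(x_t)\ge\mathrm{MV}(x^*)-2d_t,$$
where the last inequality comes from (8). Average over $t$ and apply (7). ∎

### A.5 Proof of Proposition 1

Steps 1 and 2 construct the instance. Step 3 determines which points are revisited. Step 4 shows that reweighting these points makes the algorithm abandon the optimum.

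***Step 1:*** *On the noise.* We need an asymmetric law whose variance is a variance-proxy. Such laws are known to exist [2], and we verify one directly. Let $\xi$ take the values $-2,1,3$ with probabilities $0.4,0.5,0.1$. It has mean $0$ and variance $3$. For $\psi(\theta)=\ln\mathbb Ee^{\theta\xi}$ and $r=e^\theta$,
$$3-\psi''(\theta)=\frac{48-60r^3-76r^5+75r^6+10r^8+3r^{10}}{(4+5r^3+r^5)^2}.$$
The numerator and its derivative vanish at $r=1$. By Descartes' rule of signs, it has at most two positive roots counted with multiplicity, so it is non-negative for $r>0$. Thus $\psi(\theta)\le3\theta^2/2$.

For $k=2$, the sample variance $(\xi_1-\xi_2)^2/2$ lies in $[0,12.5]$. Hoeffding's lemma states that a centered variable confined to an interval of length $\ell$ has variance-proxy $\ell^2/4$. We may therefore take $\rho_\eta^2=40$.

***Step 2:*** *On the instance.* Put
$$c_n=\sqrt{1+n/40},\qquad\Delta=\frac{0.02\,(c_2-c_1)}{0.58\,c_1+0.84\,c_2}>0.$$
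On $\mathcal X=\{0,1,\dots,N\}$, use the noise $\xi$ at every point, and set
$$f(x)=\Delta\mathbf 1\{x\ne0\},\qquad\kappa(x,x')=\mathbf 1\{x\ne0,\ x'\ne0\},\qquad\kappa^{var}(x,x')=\mathbf 1\{x=x'\}.$$
Take $\alpha=1/N$, $\bar\varrho^2=N$, and the exact norms $\mathcal B_f=\Delta$ and $\mathcal B_{var}=3\sqrt{N+1}$. All assumptions hold for $N\ge3$, and each query of $0$ incurs regret $\Delta$. The $O(\cdot)$ and $o(\cdot)$ estimates below are uniform over outcomes and over $t\le T=N^2$.

At a point visited $n$ times, $\sigma^{var}=1/c_n$. The mean $\mu^{var}$ there is the sum of the observed sample variances divided by $40+n$, so it lies in $[0,13]$. Also $2\Gamma_T\le(N+1)\ln(1+T/40)$, which gives
$$3\sqrt N\le\beta_t^{var}=O(\sqrt{N\ln N}).\tag{9}$$
Every entry of (5) is thus at least $1/N$. Since $\kappa$ has rank one, $\beta_t^2$ and $\hat\gamma_T$ are $O(\ln N)$. Substituting gives $U_T=O(N^{3/2}\ln N)$, as claimed.

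***Step 3:*** *On the order of the queries.* Draw in advance the noise for each visit to each point. For $i\ne0$, let $\epsilon_i$ and $\epsilon_i'$ be the errors of the sample means at the first two visits. Let $D$ be the set of $i\ne0$ whose first sample variance is zero, meaning that the two evaluations agree. Then
$$\Pr\{i\in D\}=0.16+0.25+0.01=0.42,\qquad\mathbb E\big[\epsilon_i\mathbf 1\{i\in D\}\big]=-0.32+0.25+0.03=-0.04.$$

All non-zero points share the same $\mathrm{ucb}_t^f$. Among them, the algorithm therefore minimizes $\mathrm{lcb}_t^{var}=\mu_{t-1}^{var}-\beta_t^{var}/c_n$, where $n$ is the number of earlier visits. For large $N$, by (9), it strictly prefers unvisited points to visited ones, and once-visited points to those visited more often. Among once-visited points, it strictly prefers those in $D$.

Consequently, its queries outside $0$, for as long as they continue, first visit each point once and then revisit each point of $D$ once.

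***Step 4:*** *On the bias.* Consider any round $t\le T$ preceded by exactly these $N+|D|$ queries outside $0$. Let $w_s$ be the reciprocal of the $s$-th entry of $\hat\Sigma_{t-1}$ and let $W=\sum w_s$, with sums taken over those queries. For $x\ne0$,
$$\mu_{t-1}(x)=\frac{\sum w_s\hat m_s}{1+W},\qquad\sigma_{t-1}^2(x)=\frac1{1+W}.$$

By (9), the cap $\bar\varrho^2=N$ is inactive, and each observation at a point visited $n\in\{1,2\}$ times has weight $2(c_n+o(1))/\beta_{t-1}^{var}$. The only possible exception is $x_{t-1}$, whose latest visit is not yet counted in $\mathrm{ucb}_{t-1}^{var}$. This replaces $c_n$ by $c_{n-1}$ in at most two terms.

It follows that $W=\Omega(\sqrt{N/\ln N})$, so $\beta_t\sigma_{t-1}(x)=o(1)$. As the noise is bounded,
$$\mathrm{ucb}_t^f(x)=\Delta+A_N+o(1),\qquad A_N:=\frac{c_1\sum_{i\notin D}\epsilon_i+c_2\sum_{i\in D}(\epsilon_i+\epsilon_i')}{c_1(N-|D|)+2c_2|D|},$$
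where $i$ ranges over $1,\dots,N$. The variable $A_N$ does not depend on $t$. By the law of large numbers, it converges in probability to
$$\frac{0.04\,(c_1-c_2)}{0.58\,c_1+0.84\,c_2}=-2\Delta.$$

On the other hand, $\mathrm{ucb}_t^f(0)=0$, and $\alpha\,\mathrm{lcb}_t^{var}=o(1)$ at every point. With probability tending to one, the algorithm therefore selects $0$ in every such round. It then makes at most $N+|D|\le2N$ queries outside $0$ up to time $T$. Hence $R_T\ge\Delta(N^2-2N)\ge\Delta T/2$ for large $N$. ∎
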